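# Almost everywhere convergence of least squares regularized regression with unbounded sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local averaging estimates of a regression function converge at almost every point, whatever the marginal distribution. For least squares regularization in reproducing kernel Hilbert spaces, the distribution-free theory gives only convergence in the mean. We prove that on the real line, for a Sobolev kernel of any integer order, the regularization scheme converges almost surely at almost every point, for every distribution whose output has a finite second moment. The regularization parameter may depend on the sample. For orders at least two, no lower moment suffices. In higher dimensions we obtain the same convergence for every marginal distribution with a density on $\mathbb R^n$ or on a submanifold. The main tool is a maximal inequality whose constant does not depend on the marginal distribution.

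*Keywords:* Learning theory; Least squares regression; Smoothing splines; Universal pointwise consistency; Maximal inequality

## 1. Introduction

Let $X$ be a Borel subset of $\mathbb R^n$, possibly unbounded, and let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal distribution $\rho_X$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of the first $m$ terms of an independent sequence with law $\rho$. The function to be learned is the *regression function* $f_\rho(x)=\int y\,d\rho(y|x)$.

Let $K$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H_K$. We study the *regularization scheme*

$$f_{\mathbf z,\lambda}=\arg\min_{g\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(g(x_i)-y_i)^2+\lambda\|g\|_K^2\Big\}\tag{1.1}$$

and its sample-free limit

$$f_\lambda=\arg\min_{g\in\mathcal H_K}\big\{\|g-f_\rho\|^2_{L^2_{\rho_X}}+\lambda\|g\|_K^2\big\}.\tag{1.2}$$

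Wang and Zhou [24] obtained learning rates for (1.1) with unbounded outputs, and they singled out general marginal distributions and unbounded input spaces for further study. Their error is measured in $L^2_{\rho_X}$. A prediction, however, is made at one point, and convergence in $L^2_{\rho_X}$ is compatible with divergence at every point.

For local averaging rules, distribution-free convergence at almost every point has been known since the work of Devroye [4]; see also [23] and [9, Chapter 25]. The purpose of this paper is to prove it for (1.1). We ask only the following of the outputs.

**Second moment hypothesis:** $\int y^2\,d\rho<\infty$.

**Remark 1.** Under this hypothesis $f_\rho$ is an arbitrary element of $L^2_{\rho_X}$. In terms of the eigenpairs $(t_i,e_i)$ of the integral operator of $K$,

$$f_\lambda=\sum_i\frac{t_i}{t_i+\lambda}\langle f_\rho,e_i\rangle e_i .$$

When the $t_i$ decrease quickly, $f_\lambda$ follows the partial sums of an orthogonal series. By Menshov's theorem [11], such sums can diverge almost everywhere. So spectral theory alone cannot decide the question.

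We call $K$ a *Sobolev kernel of order* $\tau>n/2$ if $\mathcal H_K$ is the space of restrictions to $X$ of functions in $H^\tau(\mathbb R^n)$, with an equivalent norm.

**Example 1.** The Matérn kernel of smoothness $\nu$ is a Sobolev kernel of order $\nu+n/2$. On the line, $\nu=\frac12,\frac32,\frac52$ give the orders $1,2,3$. The kernels of polynomial smoothing splines on an interval also have integer order.

Here is the simplest form of our result.

**Theorem 1.** *Let $X\subset\mathbb R$ and let $K$ be a Sobolev kernel of order $\tau\in\mathbb N$. Let $\lambda(m)\to0$ and $\lambda(m)\ge(\log m)^4/m$. For every $\rho$ satisfying the second moment hypothesis, with probability one,*

$$\lim_{m\to\infty}f_{\mathbf z,\lambda(m)}(x)=f_\rho(x)\qquad\text{for }\rho_X\text{-almost every }x.$$

Theorem 1 follows from Theorems 2 and 4 below.

## 2. Main results

The central result is a maximal inequality.

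**Theorem 2.** *Let $X\subset\mathbb R$ and let $K$ be a Sobolev kernel of order $\tau\in\mathbb N$. There is a constant $C_K$ such that, for every probability measure $\rho_X$ on $X$ and every $f_\rho\in L^2_{\rho_X}$,*

$$\int_X\sup_{\lambda>0}|f_\lambda(x)|^2\,d\rho_X\le C_K\int_X|f_\rho|^2\,d\rho_X .\tag{2.1}$$

*Moreover, $f_\lambda\to f_\rho$ holds $\rho_X$-almost everywhere as $\lambda\to0$.*

For higher dimensions and real orders we use a local condition. Let $\Pi$ be the space of polynomials of degree less than $\tau$.

**Definition 1.** A point $x$ in the support of $\rho_X$ is *regular* if there is $c>0$ such that

$$\int_{B(x,r)}p^2\,d\rho_X\ge c\,\rho_X(B(x,2r))\sup_{B(x,2r)}p^2\qquad\forall p\in\Pi,\ 0<r\le c.\tag{2.2}$$

**Theorem 3.** *Let $K$ be a Sobolev kernel of any real order $\tau>n/2$, and let $f_\rho\in L^2_{\rho_X}$. Then $f_\lambda(x)\to f_\rho(x)$ as $\lambda\to0$ at $\rho_X$-almost every regular point. The convergence holds $\rho_X$-almost everywhere if $\rho_X$ has a density on $\mathbb R^n$, or on an embedded $C^\infty$ submanifold.*

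The density need not be continuous, bounded, bounded below or compactly supported. The passage from (1.2) to (1.1) works for every kernel.

**Theorem 4.** *Let $K$ be any kernel as in Section 1. Under the second moment hypothesis, with probability one, for $\rho_X$-almost every $x$,*

$$\lim_{m\to\infty}\ \sup_{(\log m)^4/m\le\lambda\le1}|f_{\mathbf z,\lambda}(x)-f_\lambda(x)|=0 .$$

**Remark 2.** The conclusion of Theorem 1 therefore also holds in the setting of Theorem 3. Because of the supremum over $\lambda$, the parameter $\lambda(m)$ may depend on $\mathbf z$ and on $x$. In particular, it may be selected by cross-validation from $[(\log m)^4/m,\varepsilon_m]$, where $\varepsilon_m\to0$.

The exponent in the moment hypothesis cannot be lowered.

**Theorem 5.** *Let $[0,1]\subset X\subset\mathbb R$ and let $K$ be a Sobolev kernel of order $\tau\ge2$. For every $1\le p<2$ and every positive sequence $\lambda(m)\to0$, there is a distribution $\rho$ on $[0,1]\times\mathbb R$ with $\int|y|^pd\rho<\infty$ such that, with probability one,*

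$$\limsup_{m\to\infty}|f_{\mathbf z,\lambda(m)}(x)|=\infty\qquad\text{for }\rho_X\text{-almost every }x .$$

The proof of Theorem 4 also gives pointwise rates under the assumptions of [24]. Let $\mathcal D(\lambda)$ be the minimal value in (1.2). Let $\mathcal N(B_1,\eta)$ be the covering number of the unit ball of $\mathcal H_K$ in the uniform norm.

**Corollary 1.** *Suppose that $f_\rho\in L^2_{\rho_X}$ and that the conditional variance of $y$ is bounded. Suppose that $\mathcal D(\lambda)=O(\lambda^\beta)$ and $\log\mathcal N(B_1,\eta)=O(\eta^{-s})$, where $0<s<2<2\beta+s$. Take $\lambda=m^{-2/(2\beta+s)}$. Then, with probability one, for $\rho_X$-almost every $x$,*

$$|f_{\mathbf z,\lambda}(x)-f_\rho(x)|^2=o\big(m^{-\frac{2\beta}{2\beta+s}}(\log m)^4\big).$$

This is the exponent of the optimal mean square rates in [1,20]. The exponent obtained in [24] is $\beta/(1+s)$, up to an arbitrarily small loss.

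Earlier work on (1.1) falls into two families.

The first is distribution-free. Consistency under the second moment hypothesis is known from [25,2,12], and for truncated smoothing splines from [13]. These results concern convergence in the mean.

The second gives pointwise or uniform bounds, but restricts the distribution. Integral operator methods [19,8] place $f_\rho$ in a space embedded in $L^\infty$. Equivalent kernel and sampling inequality methods [18,6,22,10] treat smooth regression functions and designs comparable to the uniform one. In approximation theory, Passenbrunner and Shadrin [15] proved almost everywhere convergence of orthogonal spline projections with arbitrary knots, for Lebesgue measure. They dominate the projections by the Hardy–Littlewood maximal function, which covers all integrable functions. Theorem 5 shows that (1.1) behaves differently for general measures.

We know of no earlier result that gives almost everywhere convergence of (1.1), with a kernel of order $\tau\ge2$, for all distributions.

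Our proof uses two ideas from analysis. Lemma 3 adapts to overlapping windows the Doob inequality for matrix weights [16]. Its proof, by perturbation and extrapolation, is the device of Culiuc and Treil [3]. Lemma 5 is an inequality of Fefferman–Phong type [17], and the intervals selected in its proof play the role of the keystone cubes of [7].

Two questions are not settled here.

1. Does (2.1) hold for $n\ge2$? Theorem 3 leaves out general singular marginal distributions.
2. Does (2.1) hold on the line for every real order $\tau>1/2$?

## 3. Error decomposition

Write $\mu=\rho_X$ and $f=f_\rho$, and let $\|\cdot\|$ be the norm of $L^2_\mu$. For $k\ge0$ put

$$\lambda_k=2^{1-k},\qquad f_k=f_{\lambda_k},\qquad d_k=f_{k+1}-f_k .$$

For $\lambda_{k+1}\le\lambda\le\lambda_k$ we split the error as

$$f_{\mathbf z,\lambda}-f=(f_{\mathbf z,\lambda}-f_\lambda)+(f_\lambda-f_k)+(f_k-f).\tag{3.1}$$

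This section treats the first two terms for an arbitrary kernel. The third term is the main difficulty.

**Lemma 1.** *There is an absolute constant $C$ such that*

$$\sum_{k\ge0}\Big(\lambda_k\|f_k\|_K^2+\|d_k\|^2+\int\sup_{\lambda_{k+1}\le\lambda\le\lambda_k}|f_\lambda-f_k|^2d\mu\Big)\le C\|f\|^2 .$$

**Proof.** Let $L$ be the integral operator of $K$ on $L^2_\mu$, and let $\psi_\lambda(t)=\lambda t/(t+\lambda)^2$. Since $f_\lambda=L(L+\lambda)^{-1}f$, we have

$$\lambda\|f_\lambda\|_K^2=\langle\psi_\lambda(L)f,f\rangle,\qquad\lambda\,\partial_\lambda f_\lambda=-\psi_\lambda(L)f .$$

By the Schwarz inequality, the supremum in the statement is at most $\int_{\lambda_{k+1}}^{\lambda_k}|\lambda\partial_\lambda f_\lambda|^2\,d\lambda/\lambda$. The supremum also dominates $d_k^2$. It remains to note that $\sum_k\psi_{\lambda_k}(t)$ and $\int_0^\infty\psi_\lambda(t)^2d\lambda/\lambda$ are bounded uniformly in $t\ge0$. □

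Let $\kappa^2=\sup_xK(x,x)$ and $\Sigma=\mathbb E(K_x\otimes K_x)$. We may assume $\Sigma\ne0$. After complexifying $\mathcal H_K$, the function $f_\zeta=(\Sigma+\zeta)^{-1}\mathbb E(yK_x)$ and its empirical version $f_{\mathbf z,\zeta}$ are analytic for $\operatorname{Re}\zeta>0$. Put

$$A=(\Sigma+\lambda_k)^{-1/2},\qquad v_k=\sup_{|\zeta-\lambda_k|=2\lambda_k/3}\mathbb E\big(|y-f_\zeta(x)|^2\|AK_x\|_K^2\big).$$

In the rest of this section, the constants implied by $\lesssim$ may depend on $K$ and $\rho$.

We use the operator Bernstein inequality [21,14]. If $b_i$ are independent, identically distributed, centered and self-adjoint, with $\|b_i\|\le B$ and $\mathbb Eb_i^2\le V$, then

$$\operatorname{Prob}\Big\{\Big\|\sum_{i\le m}b_i\Big\|\ge t\Big\}\le C\frac{\operatorname{tr}V}{\|V\|}\exp\Big\{-\frac{t^2}{2m\|V\|+2Bt/3}\Big\}.\tag{3.2}$$

**Lemma 2.** *Let $N\ge2$ be a power of two with $N\lambda_k\ge1$. There is an event $\Omega$ with $\operatorname{Prob}(\Omega^c)\lesssim N\lambda_k^{-1}e^{-cN\lambda_k}$ such that*

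$$\mathbb E\,1_\Omega\int\max_{N\le m\le2N}\ \sup_{\lambda_{k+1}\le\lambda\le\lambda_k}|f_{\mathbf z,\lambda}-f_\lambda|^2d\mu\lesssim\frac{v_k(\log N)^2}{N}.$$

**Proof.** Let $b_i=A(K_{x_i}\otimes K_{x_i}-\Sigma)A$ and $B=\kappa^2/\lambda_k$. Then $\|b_i\|\le B$ and $\mathbb Eb_i^2\le B\Sigma A^2\le B$. Let $\Omega_m$ be the event $\|\sum_{i\le m}b_i\|\le m/6$, and let $\Omega=\bigcap_{m=N}^{2N}\Omega_m$. The probability bound follows from (3.2).

Fix $\zeta$ with $|\zeta-\lambda_k|=2\lambda_k/3$, and set

$$w_m=A^{-1}(f_{\mathbf z,\zeta}-f_\zeta),\qquad Q=A(\Sigma+\zeta)A,$$

$$\xi_i=A\{(y_i-f_\zeta(x_i))K_{x_i}-\zeta f_\zeta\}.$$

The $\xi_i$ are centered, with $\mathbb E\|\xi_i\|_K^2\le v_k$. The operator $Q$ is within $2/3$ of the identity. Hence $Q_m=mQ+\sum_{i\le m}b_i$ satisfies $\|Q_m^{-1}\|\le6/m$ on $\Omega_m$. The normal equations read $Q_mw_m=\sum_{i\le m}\xi_i$, so

$$\mathbb E\,1_{\Omega_m}\|w_m\|_K^2\lesssim v_k/N .$$

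For $N\le m'<m\le2N$ we have

$$Q_m(w_m-w_{m'})=\sum_{m'<i\le m}(\xi_i-b_iw_{m'})-(m-m')Qw_{m'} .$$

Given the first $m'$ observations, the summands are independent and centered. Since $B\lesssim N$, we obtain

$$\mathbb E\,1_{\Omega_m\cap\Omega_{m'}}\|w_m-w_{m'}\|_K^2\lesssim(m-m')v_k/N^2 .$$

Now apply the Rademacher–Menshov chaining [11]. Each difference $w_m-w_N$ is a sum of increments over dyadic blocks, with at most one block of each length. For each length, the last bound sums over the blocks to $O(v_k/N)$. Since $\|Aw\|\le\|w\|_K$, it follows that

$$\mathbb E\,1_\Omega\int\max_m|f_{\mathbf z,\zeta}-f_\zeta|^2d\mu\lesssim v_k(\log N)^2/N .$$

The interval $[\lambda_{k+1},\lambda_k]$ lies inside the circle, at distance at least $\lambda_k/6$ from it. Cauchy's formula bounds the supremum over the interval by a multiple of the mean over the circle. □

**Proof of Theorem 4.** Since $\|f_\zeta\|\le\|f\|$, we have $v_k\lesssim1/\lambda_k$. Sum Lemma 2 over the $k$ with $\lambda_k\ge(\log N)^4/(2N)$. The resulting bound is $O((\log N)^{-2})$, which is summable over $N=2^j$. The probabilities of the exceptional events are summable too. The Borel–Cantelli lemma and Fubini's theorem finish the proof. □

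**Proof of Corollary 1.** The covering condition gives $t_i\lesssim i^{-2/s}$ (see [20]), so $\operatorname{tr}(\Sigma A^2)\lesssim\lambda_k^{-s/2}$. On the circle, $\|f_\zeta-f\|^2\lesssim\mathcal D(\lambda_k)$. Hence

$$v_k\lesssim\lambda_k^{-s/2}+\lambda_k^{\beta-1}\lesssim\lambda_k^{-s/2}.$$

Cauchy's formula also gives $\int\sup_{\lambda_{k+1}\le\lambda\le\lambda_k}|f_\lambda-f|^2d\mu\lesssim\lambda_k^\beta$.

Only boundedly many $k$ occur for $N\le m\le2N$. Off the exceptional events, the largest squared error in this range therefore has mean $O(N^{-2\beta/(2\beta+s)}(\log N)^2)$. Divide by the claimed rate and sum over $N=2^j$. □

## 4. Dealing with general marginal distributions

From now on $K$ is a Sobolev kernel. We extend the functions in $\mathcal H_K$ to $\mathbb R^n$ by a fixed bounded linear operator, and we regard $\mu$ as a measure on $\mathbb R^n$.

Give $H^\tau$ the norm $\|g\|_{H^\tau}^2=\int e_g\,dx$, where $e_g=g^2+|\nabla^\tau g|^2$ for integer $\tau$. For $\tau=l+\sigma$ with $l$ an integer and $0<\sigma<1$, take

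$$e_g(x)=g(x)^2+\int\frac{|\nabla^lg(x)-\nabla^lg(x')|^2}{|x-x'|^{n+2\sigma}}\,dx' .$$

The normal equation of (1.2) and the Riesz theorem give $u_k\in H^\tau$ with $\|u_k\|_{H^\tau}\lesssim\|f_k\|_K$ and

$$\int(f-f_k)h\,d\mu=\lambda_k\langle u_k,h\rangle_{H^\tau}\qquad\forall h\in H^\tau.\tag{4.1}$$

Put $G_k=(e_{f_k}+e_{u_k})^{1/2}$. By Lemma 1,

$$\sum_k\lambda_k\int G_k^2\,dx\lesssim\|f\|^2 .\tag{4.2}$$

In the rest of this section $n=1$ and $\tau\in\mathbb N$, and **all constants depend only on $K$**.

We compare $f_k$ with local polynomial fits of $f$. The obstacle is that $\mu$ may concentrate near the zeros of a polynomial. The local data then do not determine the corresponding coefficient of $f_k$, and this can persist for arbitrarily many $k$. We shall show that such a coefficient hardly moves until the local data take control of it. There are three steps.

### 4.1. A maximal inequality for local polynomial fits

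The letters $I,R,S$ denote dyadic intervals of length at most one. Let $I^-$ be the dyadic parent of $I$. Let $I^*$ be the closed interval with the same center as $I$ and length $(2\tau+1)|I|$.

Let $\varphi_I\in C^\tau$ be the B-spline of order $2\tau+1$ with equally spaced knots and support $I^*$. The B-splines of each length sum to one, and they satisfy the refinement equation

$$\varphi_R=\sum_{|I|=|R|/2}a_{RI}\varphi_I,\qquad a_{RI}\ge0,\qquad\sum_Ra_{RI}=1,\qquad a_{I^-I}\gtrsim1 .$$

Since $\varphi_R$ is positive in the interior of $R^*$, we also have $\varphi_R\gtrsim1$ on $R$, and $\varphi_S\lesssim\varphi_R$ whenever $S\subset R$.

Write $\langle g,h\rangle_I=\int gh\,\varphi_I\,d\mu$, with seminorm $\|\cdot\|_I$. Let $P_Ig\in\Pi$ minimize $\|g-p\|_I$. It is determined $\varphi_I\mu$-almost everywhere.

**Lemma 3.** *We have*

$$\sum_{|I|<1}\|P_If-P_{I^-}f\|_I^2\lesssim\|f\|^2,\qquad\int\sup_{I\ni x}|P_If(x)|^2d\mu\lesssim\|f\|^2 .$$

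**Proof.** Refinement and orthogonality give

$$\|f-P_Rf\|_R^2=\sum_Ia_{RI}\big(\|f-P_If\|_I^2+\|P_If-P_Rf\|_I^2\big).$$

Sum over the $R$ of each length and telescope. This proves the first bound.

For the second, let $E_0,\dots,E_J$ be disjoint Borel sets, and let $U_j=\bigcup_{i\ge j}E_i$. For $|I|=2^{-j}$ and $s\ge0$, define

$$\Phi_I(s)=\min_{p\in\Pi}\Big\{\|f-p\|_I^2+s\int_{U_j}p^2\varphi_I\,d\mu\Big\},$$

and let $p_I^s$ be a minimizer. For $|R|=2^{-j}$, refinement gives

$$\Phi_R(s)\ge s\int_{E_j}(p_R^s)^2\varphi_R\,d\mu+\sum_Ia_{RI}\Phi_I(s).$$

Since $\sum_{|R|=1}\Phi_R(s)\le\|f\|^2$, telescoping yields

$$s\sum_{j=0}^J\sum_{|I|=2^{-j}}\int_{E_j}(p_I^s)^2\varphi_I\,d\mu\le\|f\|^2 .\tag{4.3}$$

We extrapolate to $s=0$. Modulo null elements, $(\Pi,\|\cdot\|_I)$ is a Euclidean space of dimension at most $\tau$. In it, $p_I^s=(1+sM)^{-1}P_If$ for an operator $0\le M\le1$. Thus $\det(1+sM)\,p_I^s$ is a polynomial in $s$ of degree less than $\tau$. Its $\tau$-th difference vanishes, so

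$$P_If=\sum_{s=1}^\tau(-1)^{s-1}\binom\tau s\det(1+sM)\,p_I^s .$$

The coefficients are bounded in terms of $\tau$. Hence (4.3) gives

$$\sum_{j=0}^J\sum_{|I|=2^{-j}}\int_{E_j\cap I}(P_If)^2d\mu\lesssim\|f\|^2 .$$

Take $E_j$ to be the set where the maximum over the levels $0,\dots,J$ is first attained at level $j$, and let $J\to\infty$. □

### 4.2. Intervals on which the measure determines polynomials

Define

$$|g|_I^2=|I|^{-2\tau}\int_Ig^2\,dx,\qquad\Lambda(I)=\min_{0\ne p\in\Pi}\frac{\|p\|_I^2}{|p|_I^2}.$$

For $p\in\Pi$, the quantities $\sup_I|p|$, $\sup_{I^*}|p|$ and $|I|^{\tau-1/2}|p|_I$ are comparable. Taking $h=\varphi_Ip$ in (4.1), we get

$$|\langle f-f_k,p\rangle_I|\lesssim\lambda_k\,|p|_I\,|I|^{-1/2}\int_{I^*}G_k\,dx .\tag{4.4}$$

The next lemma is the main use of dimension one. The *smallest* eigenvalue $\Lambda(I)$ controls polynomial approximation in $\|\cdot\|_I$, however large the mass of $I$ may be.

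**Lemma 4.** *Let $g\in H^\tau$ and $\gamma=|I|^{-1/2}\int_{I^*}|g^{(\tau)}|\,dx$. There is $q\in\Pi$ such that*

$$\|g-q\|_I\lesssim\Lambda(I)^{1/2}\gamma,\qquad|g-q|_I\lesssim\gamma .$$

**Proof.** Choose $p\in\Pi$ with $|p|_I=1$ and $\|p\|_I^2=\Lambda(I)$. For each complex root $z$ of $p$, let $x_z$ be the point of $I^*$ nearest to $z$. For $x\in I^*$,

$$\frac{|x-z|}{\sup_{x'\in I^*}|x'-z|}\ge\frac{|x-z|}{|x-z|+|I^*|}\ge\frac{|x-x_z|}{2|I^*|}.$$

List the points $x_z$ with multiplicity, and add arbitrary points of $I^*$ to obtain $a_1,\dots,a_{\tau-1}$. Let $\omega(x)=\prod_j(x-a_j)$. Multiplying the above inequalities gives

$$|\omega(x)|\lesssim|I|^{\tau-1}\frac{|p(x)|}{\sup_{I^*}|p|}\lesssim|I|^{-1/2}|p(x)|\qquad(x\in I^*).$$

Let $q_0$ be the Hermite interpolant of $g$ at these nodes, with $q_0=0$ if $\tau=1$. For each $x\in I^*$ there is $\xi\in I^*$ such that $g(x)-q_0(x)=\omega(x)g^{(\tau-1)}(\xi)/(\tau-1)!$. Fix $a\in I$ and put

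$$q=q_0+\omega\,g^{(\tau-1)}(a)/(\tau-1)! .$$

Then $|g-q|\le|\omega|\int_{I^*}|g^{(\tau)}|\lesssim\gamma|p|$ on $I^*$. Both bounds follow. □

Call $I$ *resolved at step $k$* if $\Lambda(I)\ge\lambda_k$. Testing with $p=1$ shows that this forces $|I|^{2\tau-1}\ge\lambda_k$. In particular, no interval is resolved at step $0$.

Let $e(I)\in\{1,2,\dots,\infty\}$ be the first step at which $I$ contains a resolved dyadic interval, possibly $I$ itself. If $S\subset I$ and $p\in\Pi$, then $\sup_I|p|\lesssim(|I|/|S|)^{\tau-1}\sup_S|p|$, so $|p|_I\lesssim|p|_S$. Also $\|p\|_S\lesssim\|p\|_I$. Hence $\Lambda(S)\lesssim\Lambda(I)$. Since $I$ is not resolved at step $e(I)-1$, we obtain

$$\lambda_{e(I)}\lesssim\Lambda(I)<2\lambda_{e(I)}\qquad\text{if }e(I)<\infty .\tag{4.5}$$

Put $t(I)=e(I^-)$ if $|I|<1$, and $t(I)=0$ if $|I|=1$. Define

$$\mathcal A_k=\{I:\ t(I)\le k<e(I)\}.$$

The value $e(I)$ does not decrease when we pass to a subinterval, and it exceeds $k$ for all short intervals. So each $\mathcal A_k$ is a partition of $\mathbb R$.

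**Lemma 5.** *For every $k$ and every $g\in H^\tau$,*

$$\lambda_k\sum_{I\in\mathcal A_k}|g|_I^2\lesssim\|g\|^2+\lambda_k\|g\|_{H^\tau}^2 .$$

**Proof.** The intervals of length one contribute at most $\lambda_k\int g^2dx$.

The intervals resolved at step $k$ have finitely many possible lengths. Going from the shortest to the longest, select a maximal family $\mathcal S$ of them for which the $S^*$ are disjoint. For every resolved $S'$ there is then $S\in\mathcal S$ with $|S|\le|S'|$ and $S^*\cap S'^*\neq\emptyset$.

Let $S\in\mathcal S$, and take $q$ and $\gamma$ from Lemma 4 on $S$. Then

$$|q|_S\le\Lambda(S)^{-1/2}\|q\|_S\lesssim\lambda_k^{-1/2}\|g\|_S+\gamma .$$

Let $q_S\in\Pi$ be the Taylor polynomial of $g$ at the center of $S$. Both $|g-q|_S$ and $|g-q_S|_S$ are $O(\gamma)$, so $|q_S|_S$ obeys the same bound as $|q|_S$. Also $\gamma^2\lesssim\int_{S^*}|g^{(\tau)}|^2$. By disjointness,

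$$\sum_{S\in\mathcal S}|q_S|_S^2\lesssim\lambda_k^{-1}\|g\|^2+\|g\|_{H^\tau}^2 .\tag{4.6}$$

Now let $I\in\mathcal A_k$ with $|I|<1$. Its parent contains a resolved interval. So there is $S\in\mathcal S$ such that

$$\delta_S(x):=|S|+\operatorname{dist}(x,S)\lesssim|I|\qquad(x\in I).$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator for Lebesgue measure. Taylor's formula gives

$$|g(x)|\lesssim\delta_S(x)^{\tau-1}|S|^{1/2}|q_S|_S+\delta_S(x)^\tau\,\mathcal Mg^{(\tau)}(x).$$

Hence, for $x\in I$,

$$|I|^{-2\tau}g(x)^2\lesssim\sum_{S\in\mathcal S}\frac{|S|}{\delta_S(x)^2}\,|q_S|_S^2+\big(\mathcal Mg^{(\tau)}(x)\big)^2 .$$

Integrate over $\mathbb R$. We have $\int|S|\delta_S^{-2}dx=3$, and $\mathcal M$ is bounded on $L^2(\mathbb R)$. The claim follows from (4.6). □

### 4.3. Comparing the regularized function with local fits

Let $I_k(x)$ be the interval of $\mathcal A_k$ that contains $x$.

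**Proposition 1.** *We have*

$$\int\sup_{k\ge0}\big|f_k(x)-P_{I_k(x)}f(x)\big|^2d\mu\lesssim\|f\|^2 .$$

**Proof.** Put

$$\gamma_{I,k}=|I|^{-1/2}\int_{(I^-)^*}(G_k+G_{k+1})\,dx .$$

Then $\gamma_{I,k}^2\lesssim\int_I(\mathcal M(G_k+G_{k+1}))^2dx$. Use (4.2), Lemma 5 with $g=d_k$, and Lemma 1. They give

$$\sum_k\lambda_k\sum_{I\in\mathcal A_k}\big(\gamma_{I,k}^2+|d_k|_I^2\big)\lesssim\|f\|^2 .\tag{4.7}$$

For $I\in\mathcal A_k$ we write

$$f_k-P_If=(f_k-P_If_k)-P_I(f-f_k).\tag{4.8}$$

Since $\Lambda(I)<\lambda_k$, Lemma 4 gives $\|f_k-P_If_k\|_I^2\lesssim\lambda_k\gamma_{I,k}^2$. By (4.7), the first term of (4.8) is square summable over all $k$ and $I\in\mathcal A_k$.

For the second term, we seek one bound for each interval, valid at all steps at which that interval is used. For $I$ with $t=t(I)<e(I)$, define

$$\eta_I^2=\|P_I(f-f_t)\|_I^2+\sum_{t\le j<e(I)}\lambda_j\big(\gamma_{I,j}^2+|d_j|_I^2\big).$$

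*Step 1: $\sum_I\eta_I^2\lesssim\|f\|^2$.* By (4.7), only the first summand needs attention. For the intervals of length one, its total is at most $\|f-f_0\|^2\le\|f\|^2$.

If $|I|<1$, let $R=I^-$. By (4.5), $\Lambda(R)$ is comparable to $\lambda_t$. So (4.4) and Lemma 4, both applied on $R$, give

$$\|P_Rf-f_t\|_R\le\|P_R(f-f_t)\|_R+\|f_t-P_Rf_t\|_R\lesssim\lambda_t^{1/2}\gamma_{I,t}.$$

Since $P_I$ reproduces $P_Rf$ and $\varphi_I\lesssim\varphi_R$, it follows that

$$\|P_I(f-f_t)\|_I\lesssim\|P_If-P_Rf\|_I+\lambda_t^{1/2}\gamma_{I,t}.$$

The squares are summable by Lemma 3 and (4.7), because $I\in\mathcal A_t$.

*Step 2: $\|P_I(f-f_k)\|_I\lesssim\eta_I$ for $t\le k<e(I)$.* Choose a basis $p_1,\dots,p_\tau$ of $\Pi$ that is orthonormal for $|\cdot|_I$ and orthogonal for $\langle\cdot,\cdot\rangle_I$. Let $\sigma_i=\|p_i\|_I$. It suffices to bound $|\langle f-f_k,p_i\rangle_I|/\sigma_i$ for each $i$ with $\sigma_i>0$.

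If $\sigma_i^2\ge\lambda_k$, then (4.4) bounds this quantity by a multiple of $\lambda_k^{1/2}\gamma_{I,k}\le\eta_I$.

Suppose that $\sigma_i^2<\lambda_k$. For $t\le j<k$, let $q$ be given by Lemma 4 for $g=d_j$. Since $\Lambda(I)<\lambda_k$,

$$\frac{|\langle d_j,p_i\rangle_I|}{\sigma_i}\le\|d_j-q\|_I+\sigma_i|q|_I\lesssim\lambda_k^{1/2}\big(\gamma_{I,j}+|d_j|_I\big).$$

Now $f-f_k=f-f_t-\sum_{t\le j<k}d_j$ and $\lambda_k=2^{j-k}\lambda_j$. Therefore

$$\frac{|\langle f-f_k,p_i\rangle_I|}{\sigma_i}\lesssim\|P_I(f-f_t)\|_I+\sum_{t\le j<k}2^{(j-k)/2}\lambda_j^{1/2}\big(\gamma_{I,j}+|d_j|_I\big)\lesssim\eta_I .$$

*Step 3.* By Step 2 and the Schwarz inequality, for $\mu$-almost every $x\in I$,

$$\sup_{t\le k<e(I)}|P_I(f-f_k)(x)|^2\lesssim\eta_I^2\sum_{i:\,\sigma_i>0}\frac{p_i(x)^2}{\sigma_i^2}.$$

Since $\varphi_I\gtrsim1$ on $I$, the $\mu$-integral of the right side over $I$ is $O(\eta_I^2)$. Summing over $I$ and using Step 1 completes the proof. □

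## 5. Deriving convergence and its sharpness

**Proof of Theorem 2.** Proposition 1 and Lemma 3 give $\int\sup_k|f_k|^2d\mu\lesssim\|f\|^2$. Lemma 1 extends the supremum to $0<\lambda\le2$. For $\lambda>2$ we have $|f_\lambda|\le\kappa\|f_\lambda\|_K\le\kappa\|f\|$. This proves (2.1).

If $f\in\mathcal H_K$, then $\|f_k-f\|^2\le\lambda_k\|f\|_K^2$ is summable. So $f_k\to f$ almost everywhere, and $f_\lambda\to f$ almost everywhere by Lemma 1.

For general $f$ and any $g\in\mathcal H_K$, linearity and (2.1) now give

$$\Big\|\limsup_{\lambda\to0}|f_\lambda-f|\Big\|\lesssim\|f-g\| .$$

The space $\mathcal H_K$ contains the restrictions of all functions in $C_c^\infty$, so it is dense in $L^2_\mu$. Hence the left side vanishes. □

**Proof of Theorem 3.** By Lemma 1 it suffices to treat the sequence $f_k$. Put $\nu=\tau-n/2$. Fix $0<c<1$, and let $F$ be the set of points of the support at which (2.2) holds with this $c$. Constants may now depend on $c$. Taking $p=1$ in (2.2) shows that $\mu$ is doubling at each point of $F$, for radii at most $c$.

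For $x\in F$, let $r_k(x)$ be the largest $r\in2^{\mathbb Z}$ with $\mu(B(x,r))r^{2\nu}\le\lambda_k$. Then $r_k(x)\to0$. Let $F_k=\{x\in F:r_k(x)\le c/8\}$. For $x\in F_k$ and $r=r_k(x)$, maximality and doubling give

$$\mu(B(x,r))\asymp\mu(B(x,4r))\asymp\lambda_kr^{-2\nu}.\tag{5.1}$$

Let $B=B(x,2r)$ and $\Gamma=(\int_BG_k^2)^{1/2}$. The Bramble–Hilbert lemma [5] and the Sobolev embedding give $q\in\Pi$ with

$$\sup_B|f_k-q|\lesssim r^\nu\Gamma .$$

Let $0\le\chi\le1$ be a rescaled smooth cutoff, supported in $B$ and equal to one on $B(x,r)$. Let $P_{x,k}\in\Pi$ be the least squares fit of $f$ in $L^2(\chi\mu)$, and put $p=P_{x,k}-q$. Since $\chi p$ is supported in $B$,

$$|\langle u_k,\chi p\rangle_{H^\tau}|\lesssim\Gamma\|\chi p\|_{H^\tau}\lesssim\Gamma r^{-\nu}\sup_B|p| .$$

Using (2.2) and (4.1), we find

$$\mu(B)\sup_Bp^2\lesssim\int\chi p^2d\mu=\int\chi p\,(f-f_k)\,d\mu+\int\chi p\,(f_k-q)\,d\mu\lesssim\big(\lambda_kr^{-\nu}+\mu(B)r^\nu\big)\Gamma\sup_B|p| .$$

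By (5.1), $\sup_B|p|\lesssim r^\nu\Gamma$. Thus

$$|f_k(x)-P_{x,k}(x)|^2\lesssim r_k(x)^{2\nu}\int_{B(x,2r_k(x))}G_k(x')^2\,dx' .\tag{5.2}$$

Fix $x'$, and consider the points $x\in F_k$ with $|x-x'|<2r_k(x)$. If there are any, choose one, $x_0$, with the largest radius $r_0$. All of them lie in $B(x_0,4r_0)$. By (5.1), the $\mu$-integral of $r_k(x)^{2\nu}$ over these points is $O(\lambda_k)$. Integrating (5.2) and using (4.2), we get

$$\sum_k\int_{F_k}|f_k(x)-P_{x,k}(x)|^2d\mu\lesssim\sum_k\lambda_k\int G_k^2\,dx<\infty .$$

So $f_k(x)-P_{x,k}(x)\to0$ almost everywhere on $F$.

Next apply (2.2) to the polynomial $P_{x,k}-f(x)$. This gives

$$|P_{x,k}(x)-f(x)|\lesssim\frac1{\mu(B)}\int_B|f-f(x)|\,d\mu .$$

The right side tends to zero almost everywhere, by the Lebesgue–Besicovitch differentiation theorem. Letting $c\to0$ along a sequence proves the first assertion.

If $\mu$ has a density, then every Lebesgue point at which the density is positive is regular. These points have full $\mu$-measure.

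Finally, let $\mu$ have a density on a $d$-dimensional submanifold. The argument above used only (4.1) and (4.2). These properties are preserved when $f$ and $f_k$ are multiplied by a smooth cutoff and the coordinates are changed smoothly. Using countably many charts, we may assume that $\mu$ has a density on $\mathbb R^d\times\{0\}$. Then (2.2) holds almost everywhere for polynomials in the first $d$ variables. The same proof applies to this space of polynomials, with $q$ replaced by $q(x_1,\dots,x_d,0)$. □

**Proof of Theorem 5.** Let $\mathcal P$ be the set of distributions on $[0,1]\times\mathbb R$ with finite $p$-th moment. It is complete in the Wasserstein metric $W_p$. Let $x$ have law $\rho_X$ and be independent of the sample. Define

$$O_k=\Big\{\rho\in\mathcal P:\ \operatorname{Prob}\{|f_{\mathbf z,\lambda(m)}(x)|>k\}>1-\tfrac1k\ \text{ for some }m\ge k\Big\}.$$

The map $(\mathbf z,x)\mapsto f_{\mathbf z,\lambda}(x)$ is continuous, so $O_k$ is open by the portmanteau theorem. We show that it is dense.

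It suffices to approximate a finitely supported measure $\sum_j\pi_j\delta_{(a_j,c_j)}$ with distinct $a_j\in(0,1)$ and $\pi_j>0$. Put $D=4(k+1+\max_j|c_j|)$, and let $0<\varepsilon<\min\{1/4,1/k\}$. Let $(u,v)$ take each of the values $(\pm1,0)$ with probability $(1-\varepsilon)/2$, and the value $(\varepsilon^{-1/2},D\varepsilon^{-1/2})$ with probability $\varepsilon$. Then $\mathbb E|v|^p=D^p\varepsilon^{1-p/2}$. The least squares line of $v$ on $u$ is $D(\sqrt\varepsilon+u)/2$.

Write $\lambda=\lambda(m)$ and $\ell=\lambda^{2/5}$. Let $\rho^{(m)}$ be the law of $(a_j+\ell u,\ c_j+v)$, where $j$ has law $\pi$ and is independent of $(u,v)$. For small $\varepsilon$ and large $m$, this is as close as we wish to the given measure.

Generate the samples for all $m$ from one independent sequence of labels $(j,u)$. Almost surely the frequencies of the labels converge, and we work on this event. Comparison with $g=0$ in (1.1) gives $\|f_{\mathbf z,\lambda}\|_K=O(\lambda^{-1/2})$. It also shows that the values of $f_{\mathbf z,\lambda}$ at the finitely many atoms stay bounded.

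Since $\tau\ge2$, every $h\in\mathcal H_K$ satisfies

$$|h(a+s)-h(a)-sh'(a)|\lesssim|s|^{3/2}\|h\|_K .$$

We have $\ell^{3/2}\lambda^{-1/2}\to0$. So every limit point of the values $f_{\mathbf z,\lambda}(a_j+\ell u)$ is affine in $u$, for each $j$.

For fixed $h\in\mathcal H_K$, the normal equation of (1.1) gives

$$\frac1m\sum_{i=1}^m(y_i-f_{\mathbf z,\lambda}(x_i))h(x_i)=\lambda\langle f_{\mathbf z,\lambda},h\rangle_K=O(\lambda^{1/2})=o(\ell).$$

Take $h$ equal to $1$, and then to $x-a_j$, near $a_j$, and equal to zero near the other centers. It follows that the limiting residuals near $a_j$ are orthogonal to $1$ and to $u$. Hence

$$f_{\mathbf z,\lambda}(a_j+\ell u)\to c_j+D(\sqrt\varepsilon+u)/2 .$$

For $u=\pm1$ the limit has modulus at least $k+1$. These values of $u$ have total probability $1-\varepsilon>1-1/k$. So $\rho^{(m)}\in O_k$ for large $m$, and $O_k$ is dense.

By Baire's theorem there is $\rho\in\bigcap_kO_k$. The Borel–Cantelli lemma along $k=2^j$ and Fubini's theorem give the assertion. □
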